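# The exact worst-case flip probability of Fisher's linear discriminant in randomly projected data spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Random projection can carry a class mean, or any other point, across the decision boundary of Fisher's Linear Discriminant. Durrant and Kabán gave a formula for the probability of this 'flip' when the model covariance is spherical, and reported that the non-spherical case behaves erratically. We ask how large the flip probability can be when the model covariance has condition number $\kappa$, and answer exactly. For every projection dimension, the worst case at an acute Mahalanobis angle $\theta$ is the spherical formula evaluated at $2\arctan(\sqrt\kappa\tan(\theta/2))$. Flipping is therefore exponentially rare if $\cos\theta>(\kappa-1)/(\kappa+1)$, and can be nearly certain below this threshold. Above the threshold no other non-adaptive linear projection and decision rule has a smaller worst case, and below it none beats a coin toss. We deduce unconditional error bounds for the projected classifier with any positive definite model covariance.

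## 1. Introduction

Random projection is a cheap way to make high dimensional classification tractable. For Fisher's Linear Discriminant (FLD), Durrant and Kabán [1] bounded the average error of the projected classifier on the condition that projection leaves each true class mean on the correct side of the learned hyperplane. They removed this condition for a spherical model covariance, using a closed form for the probability that it fails. For other covariances they report only that, in simulations, this probability is usually larger and much less regular.

Since the covariance is what distinguishes FLD from the nearest-mean rule, it is natural to ask: *how much more often can a non-spherical discriminant flip, and could a different projection or classifier avoid this?*

Later work on flipping concerns the Euclidean dot product. The Gaussian formula is proved in [2], sub-Gaussian projections are treated in [3], and Euclidean neighbour rankings are studied in [4]. Kabán [5] bounds the error of projected FLD with a general covariance through the extreme eigenvalues of the projected covariance. Another line of work approximates the projected inverse covariance by a ridge inverse, in expectation [6] or asymptotically [7]. These approximations describe typical behaviour and do not give the probability of a sign change at a fixed projection dimension. Exact minimax results are known for sketched least squares and low-rank approximation [8]. We know of no sharp flipping bound for a non-spherical covariance, and we give one here.

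### 1.1. Fisher's Linear Discriminant

We fix a training set, and with it distinct estimated class means $\hat\mu_0,\hat\mu_1\in\mathbb R^d$ and a positive definite model covariance $\hat\Sigma$. FLD labels a query point $x_q$ by

$$\hat h(x_q)=\mathbf 1\{(\hat\mu_1-\hat\mu_0)^T\hat\Sigma^{-1}(2x_q-\hat\mu_0-\hat\mu_1)>0\}.$$

Put $m=\hat\mu_{\neg y}-\hat\mu_y$ and $n=\hat\mu_0+\hat\mu_1-2x$. The point $x$ is strictly on the side of class $y$ exactly when $\alpha=n^T\hat\Sigma^{-1}m$ is positive. Writing $\|v\|_A^2=v^TAv$, we define the *Mahalanobis angle* $\theta$ between non-zero $n$ and $m$ by

$$\cos\theta=\frac{\alpha}{\|n\|_{\hat\Sigma^{-1}}\|m\|_{\hat\Sigma^{-1}}}.$$

### 1.2. Random projection

Let $R$ be a $k\times d$ matrix, $k\le d$, with i.i.d. standard Gaussian entries. As in [1], the projected classifier $\hat h^R$ uses the means $R\hat\mu_y$ and the covariance $R\hat\Sigma R^T$. Thus $\alpha$ is replaced by

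$$\alpha^R=n^TKm,\qquad K=R^T(R\hat\Sigma R^T)^{-1}R.$$

The matrix $K$ depends only on the row space of $R$, so rescaling or orthonormalising the rows changes nothing.

### 1.3. Flipping

A *flip* occurs when $\alpha>0$ but $\alpha^R\le0$. Taking $x$ to be a true class mean gives the mean flipping of [1], and taking $x=x_q$ gives a change of predicted label.

Let $F_k(t)=\Pr[X\le tX']$, where $X,X'$ are independent $\chi^2_k$ variables. Substituting $t=\tan^2(\theta/2)$ in the $F$ density gives

$$F_k(\tan^2(\theta/2))=f_k(\theta):=\frac{\int_0^\theta\sin^{k-1}\phi\,d\phi}{\int_0^\pi\sin^{k-1}\phi\,d\phi}.$$

This is the formula of [1, 2] for $\Pr[(Rn)^TRm\le0]$ when $n,m$ have Euclidean angle $\theta$.

**Table 1: Notation**

| Quantity | Symbol |
|---|---|
| Upper bound on $\lambda_{\max}(\hat\Sigma)/\lambda_{\min}(\hat\Sigma)$ | $\kappa$ |
| Mahalanobis and Euclidean angles between $n$ and $m$ | $\theta$, $\phi$ |
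| $\tan^2(\theta/2)$ | $\tau$ |
| Widened angle $2\arctan\sqrt{\kappa\tau}$ | $\theta_\kappa$ |
| Number of discarded dimensions, $d-k$ | $r$ |
| Positive semi-definite order | $\preceq$ |

## 2. Results

Our main theorem gives the largest possible flip probability for a given angle, condition number and projection dimension.

**Theorem 2.1.** *Let $1\le k\le d$, let $\hat\Sigma$ have condition number at most $\kappa$, and let $n,m\in\mathbb R^d$ have Mahalanobis angle $\theta\in[0,\pi/2)$. Then*

$$\Pr_R[\alpha^R\le0]\ \le\ F_k\big(\kappa\tan^2(\theta/2)\big)=f_k(\theta_\kappa).\tag{2.1}$$

*For every $k$, $\kappa$ and $\theta$, the right hand side is the supremum of the left hand side over all such $d,\hat\Sigma,n,m$.*

### 2.0.1. Remarks

1. With $\rho=(\kappa-1)/(\kappa+1)$ we have
$$\cos\theta_\kappa=\frac{\cos\theta-\rho}{1-\rho\cos\theta}.$$
For $t\le1$, Chernoff's method gives $F_k(t)\le(2\sqrt t/(1+t))^k$. So if $\cos\theta>\rho$, the flip probability is at most $\sin^k\theta_\kappa\le\exp(-\tfrac k2\cos^2\theta_\kappa)$. If $\cos\theta=\rho$, the worst case is $1/2$ for every $k$. If $\cos\theta<\rho$, the worst case tends to 1 as $k$ grows.

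2. Wielandt's inequality ([9], Section 7.4) says that $\theta_\kappa$ is the largest Euclidean angle compatible with $\theta$ and $\kappa$. This suggests (2.1) when $d\gg k$, where $R\hat\Sigma R^T$ is nearly spherical [10]. The difficulty is that in general $R\hat\Sigma R^T$ is neither spherical nor independent of $Rn$ and $Rm$. The theorem shows that neither effect enlarges the worst case, even by a constant factor.

3. The theorem also controls the order of two distances. If $\beta=\|b\|^2_{\hat\Sigma^{-1}}/\|a\|^2_{\hat\Sigma^{-1}}<1$, then $\Pr[a^TKa\le b^TKb]\le F_k(\kappa\beta)$. Indeed, $n=a-b$ and $m=a+b$ have $\cos\theta\ge(1-\beta)/(1+\beta)$, so $\tau\le\beta$.

### 2.1. Structure of paper

Section 2.2 rewrites a flip as an inequality between two non-central quadratic forms, and bounds their non-centralities in terms of $\kappa$. Section 2.3 compares such inequalities with the $F$ distribution, by a different argument on each side of the threshold. Section 2.4 proves theorem 2.1. We then relate it to the spherical case (section 2.5), prove optimality among all projections and rules (section 2.6), and derive error bounds (section 2.7). Standard facts are collected in the appendix.

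### 2.2. Reduction to the plane of $n$ and $m$

Let $0<\theta<\pi/2$. Rescale so that $I\preceq\hat\Sigma\preceq\kappa I$ and $\|n\|=\|m\|=1$. Choose orthonormal coordinates in which

$$n=(\cos\tfrac\phi2,\ \sin\tfrac\phi2,0,\dots,0)^T,\qquad m=(\cos\tfrac\phi2,\ -\sin\tfrac\phi2,0,\dots,0)^T.$$

Let $C$ be the inverse of the leading $2\times2$ block of $\hat\Sigma^{-1}$, and put

$$c=1/(C^{-1})_{11}\in[1,\kappa],\qquad \nu=-C_{12}/C_{22}.$$

The first column of $C^{-1}$ is then $(1,\nu)^T/c$, and $C_{11}\ge c$.

**Lemma 2.2.** *There are $p,q>0$ with $p/q=\tan^2(\phi/2)$ such that*

$$qC_{22}-pC_{11}=1-\tau,\qquad p\le\tau/c,\qquad q\ge1/\kappa,\qquad p\nu^2\le q.$$

*Proof.* Within the plane, $\frac12(nm^T+mn^T)=\operatorname{diag}(\cos^2\frac\phi2,-\sin^2\frac\phi2)$. The product of this matrix with $C^{-1}$ has eigenvalues that are a positive multiple of $(\cos\theta+1,\cos\theta-1)$, and hence of $(1,-\tau)$.

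A $2\times2$ matrix has the same eigenvalues as its adjugate, which here is $C\operatorname{diag}(-\sin^2\frac\phi2,\cos^2\frac\phi2)/\det C$. So we can choose $p,q$ in the stated ratio such that $CJ$, with $J=\operatorname{diag}(p,-q)$, has eigenvalues $\tau$ and $-1$.

Taking the trace gives the first claim. The $(1,1)$ entry of $J\preceq\tau C^{-1}$ gives the second. A unit vector $v$ with $CJv=-v$ satisfies $-q\le v^TJv=-v^TC^{-1}v\le-1/\kappa$, which gives the third. Finally, $p\nu^2\le pC_{11}/C_{22}\le q$ by the first claim. □

Now let $2\le k<d$. For independent standard Gaussian matrices $G$ and $H$, of sizes $k\times2$ and $k\times r$, define

$$Y=(G^TG)^{-1}G^TH,$$

and call its rows $y_1,y_2\in\mathbb R^r$. Given $G$, the columns of $Y$ are i.i.d. $\mathcal N(0,(G^TG)^{-1})$.

**Lemma 2.3 (Form of the flip event).** *The probability $\Pr[\alpha^R\le0]$ is an average of probabilities, over $Y$, of events*

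$$p\|b_1+y_1\|_D^2-q\|b_2+y_2\|_D^2\ \ge\ 1-\tau,\tag{2.2}$$

*in each of which $0\prec D\preceq\kappa I$ and*

$$\|b_1\|_D^2\le\frac{(c-1)(\kappa-c)}{c},\qquad \nu^2+\|b_1+\nu b_2\|^2\le\frac{(c-1)(\kappa-c)}{\kappa}.\tag{2.3}$$

*Proof.* Let $G$ be the first two columns of $R$, and let $T=(G^TG)^{1/2}$. Left multiplication by an orthogonal matrix depending only on $G$ brings $R$ to the form

$$\begin{pmatrix}T&H_1\\0&H_2\end{pmatrix},$$

where $H_1,H_2$ are standard Gaussian and $G,H_1,H_2$ are independent. Let the $r$ columns of $V$ be an orthonormal basis of $\ker H_2$, with $V=I$ if $k=2$. We condition on $H_2$. Then $T^{-1}H_1V$ has the law of $Y$, and we denote it by $Y$.

Put $Q=\operatorname{diag}(I_2,V)$ and $\Omega=Q^T\hat\Sigma^{-1}Q$. The spectrum of $\Omega$ lies in $[1/\kappa,1]$, and its leading block is $C^{-1}$. By block inversion there are $B$ and $D$, with $I\preceq D\preceq\kappa I$, such that

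$$\Omega^{-1}=\begin{pmatrix}C+BDB^T&BD\\DB^T&D\end{pmatrix},\qquad \Omega\begin{pmatrix}I_2\\0\end{pmatrix}=\begin{pmatrix}I_2\\-B^T\end{pmatrix}C^{-1}.$$

Let $b_1,b_2$ be the rows of $B$, and let $M$ be the leading $2\times2$ block of $K$. For $v\in\mathbb R^2$, lemma A.1 gives

$$v^TMv=\min\{w^T\hat\Sigma^{-1}w:\ Rw=R\tbinom v0\}=\min\{z^T\Omega z:\ (I_2,Y)z=v\}.$$

Applying the same lemma to the last minimum, we obtain

$$M^{-1}=(I_2,Y)\,\Omega^{-1}(I_2,Y)^T=C+(B+Y)D(B+Y)^T.$$

Now $\alpha^R$ is a positive multiple of $qM_{11}-pM_{22}$, and therefore of $q(M^{-1})_{22}-p(M^{-1})_{11}$. By lemma 2.2, the event $\alpha^R\le0$ is (2.2).

From $(I-\Omega)(\kappa\Omega-I)\succeq0$ we get

$$\Omega^{-1}\preceq(1+\kappa)I-\kappa\Omega,\qquad \kappa\Omega^2\preceq(1+\kappa)\Omega-I.$$

The $(1,1)$ entries of these inequalities read

$$C_{11}+\|b_1\|_D^2\le1+\kappa-\frac\kappa c,\qquad \frac{\kappa}{c^2}\big(1+\nu^2+\|b_1+\nu b_2\|^2\big)\le\frac{1+\kappa}c-1.$$

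Since $C_{11}\ge c$, they give (2.3). □

### 2.3. Comparison with the $F$ distribution

In this section $D$ is a fixed positive definite matrix. We first show that shrinking $b_2$ can only make an event like (2.2) more likely.

**Lemma 2.4.** *For any measurable function $g$ and any $\zeta\in[-1,1]$,*

$$\Pr[\|b_2+y_2\|_D^2\le g(y_1)]\le\Pr[\|\zeta b_2+y_2\|_D^2\le g(y_1)].$$

*Proof.* Integrating out the Wishart matrix $G^TG$ shows that $Y$ has the matrix $t$ density [11], proportional to

$$\det(I+YY^T)^{-(k+r)/2}=\big[(1+\|y_1\|^2)(1+\|y_2\|^2)-(y_1^Ty_2)^2\big]^{-(k+r)/2}.$$

For fixed $y_1$ this is a decreasing function of a positive definite quadratic form in $y_2$. Apply Anderson's theorem (lemma A.2) conditionally on $y_1$. □

The next lemma handles the side of the threshold where flips are rare.

**Lemma 2.5.** *If $0<t\le1$ and $D\preceq I$, then*

$$\Pr\big[t\|y_1\|_D^2-\|y_2\|_D^2\ge1-t\big]\le F_k(t).$$

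*Proof.* By rotation invariance we may take $D=\operatorname{diag}(d_1,\dots,d_r)$. Put $\delta=1-t$ and $J=\operatorname{diag}(t,-1)$, and write $G=(\sqrt t\,u,\ v)$. The matrix $GJ^{-1}G^T=uu^T-vv^T$ almost surely has two non-zero eigenvalues $a>0>-b$, with $a-b=\|u\|^2-\|v\|^2$. The eigenvalues of $(G^TG)^{-1}J$ are then $1/a$ and $-1/b$. So, given $G$, the variable $t\|y_1\|_D^2-\|y_2\|_D^2$ has the law of

$$\xi=\sum_jd_j\,(g_j^2/a-h_j^2/b),$$

where the $g_j,h_j$ are independent standard Gaussians.

Put $\lambda=(a-b)/4$. The density of $(u,v)$ is proportional to $\exp(-(t\|u\|^2+\|v\|^2)/2)$, so exchanging $u$ and $v$ multiplies it by $e^{-2\lambda\delta}$. The exchange also swaps $a$ and $b$, which replaces the law of $\xi$ by that of $-\xi$. The probability to be bounded is therefore

$$\mathrm E_G\Big[\mathbf 1\{a>b\}\big(\Pr[\xi\ge\delta\mid G]+e^{-2\lambda\delta}\Pr[\xi\le-\delta\mid G]\big)\Big].$$

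In the same way, $F_k(t)=\Pr[a<b]=\mathrm E_G[\mathbf 1\{a>b\}e^{-2\lambda\delta}]$. It suffices to prove, for fixed $a>b$, that

$$e^{\lambda\delta}\Pr[\xi\ge\delta]\le e^{-\lambda\delta}\Pr[\xi\ge-\delta].\tag{2.4}$$

Tilt the law of $\xi$ by $e^{\lambda\xi}$, which is integrable because $2\lambda d_j<a$. The tilted law is that of $\sum_j(\sigma_jg_j^2-\sigma_j'h_j^2)$, where

$$\sigma_j=\frac{d_j}{a-2\lambda d_j}\ \le\ \frac{d_j}{b+2\lambda d_j}=\sigma'_j.$$

This inequality is equivalent to $d_j\le1$. By lemma A.3, the tilted law is that of $\xi_0-W$, where $\xi_0=\sum_j\sigma_j(g_j^2-h_j^2)$ and $W\ge0$ is independent of $\xi_0$.

The variable $\xi_0$ has the law of $2\sum_j\sigma_jg_jh_j$, a scale mixture of centred Gaussians. Its density $\varphi(x)$ is thus a non-increasing function of $|x|$. Undoing the tilt gives

$$e^{\lambda x}\Pr[\xi\ge x]=\mathrm E[e^{\lambda\xi}]\int_0^\infty e^{-\lambda w}\,\mathrm E[\varphi(x+w+W)]\,dw.$$

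Since $|\delta+w+W|\ge|-\delta+w+W|$, inequality (2.4) follows. □

On the other side of the threshold we use a reflection together with the Neyman–Pearson argument.

**Lemma 2.6.** *Let $t\ge1$, $s>0$ and $a_1,a_2\in\mathbb R^r$ satisfy*

$$(1+s)\Big(1+\frac1s+\Big\|a_1-\frac{a_2}{\sqrt s}\Big\|^2\Big)\le\frac{(1+t)^2}t.\tag{2.5}$$

*Then $\Pr[s\|a_1+y_1\|_D^2\ge\|a_2+y_2\|_D^2]\le F_k(t)$.*

*Proof.* Let $A$ have rows $a_1,a_2$, and let $\Lambda=\operatorname{diag}(\sqrt s,1)$. The matrix $X=(G\Lambda^{-1},\ H+GA)$ has $k$ i.i.d. rows $\mathcal N(0,\Gamma)$, with $\Gamma$ non-singular. Regressing its last $r$ columns on its first two gives the coefficient matrix $\Lambda(A+Y)$. Our event $\mathcal E$ says that the first row of this matrix is at least as long as the second in the norm $\|\cdot\|_D$.

Let $L=I-vv^T$, with $v=e_1-e_2$, be the exchange of the first two coordinates. Replacing $X$ by $XL$ exchanges the two rows of coefficients, and ties have probability zero. So the probabilities of $\mathcal E$ under the laws of $X$ and $XL$ sum to one. Hence

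$$\Pr[\mathcal E]\le\tfrac12(1+\Delta),$$

where $\Delta$ is the total variation distance between these laws.

Put $x=\Gamma^{-1/2}v$ and $z=\Gamma^{1/2}v$, so that $x^Tz=2$. The matrix

$$\Gamma^{-1/2}L\Gamma L\Gamma^{-1/2}=(I-xz^T)(I-zx^T)$$

has determinant one and fixes $\{x,z\}^\perp$. Its eigenvalues are therefore $\omega,1/\omega,1,\dots,1$ for some $\omega\ge1$. Taking the trace,

$$\frac{(1+\omega)^2}\omega=(v^T\Gamma v)(v^T\Gamma^{-1}v)=\Big(1+\frac1s\Big)\big(1+s+\|\sqrt s\,a_1-a_2\|^2\big).$$

This is the left hand side of (2.5), so $\omega\le t$.

Thus $\Delta$ is the distance between samples of size $k$ from $\mathcal N(0,I_2)$ and from $\mathcal N(0,\operatorname{diag}(\omega,1/\omega))$. If $\omega>1$, the first density is the larger exactly when $S_1<\omega S_2$, where $S_i$ is the sum of squares in coordinate $i$. Hence $\Delta=F_k(\omega)-F_k(1/\omega)=2F_k(\omega)-1$, which also holds for $\omega=1$. So $\Pr[\mathcal E]\le F_k(\omega)\le F_k(t)$. □

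### 2.4. Bound on the flip probability

*Proof (of theorem 2.1).* If $\theta=0$ or $k=d$, flips have probability zero. Otherwise put $t=\kappa\tau$, and note that $t<\kappa$. If $k=1$, then $\alpha^R$ has the sign of $qR_{11}^2-pR_{12}^2$. The flip probability is then $F_1(p/q)$, which is at most $F_1(t)$ by lemma 2.2.

For $2\le k<d$, it suffices to bound the probability of (2.2) under (2.3). Let $\eta\in[0,1)$ and $\gamma=1+\eta(c-1)$. We claim that

$$\|b_1+y_1\|_D^2\le\frac c\gamma\|\eta b_1+y_1\|_D^2+(1-\eta)(\kappa-c).$$

If $c=1$, then $b_1=0$ and this is clear. If $c>1$, use $\|u+v\|_D^2\le\|u\|_D^2/\beta+\|v\|_D^2/(1-\beta)$ with $u=\eta b_1+y_1$, $v=(1-\eta)b_1$ and $\beta=\gamma/c$. Since $1-\beta=(1-\eta)(c-1)/c$, the claim follows from the first bound in (2.3).

As $p\le\tau/c$, the event (2.2) now implies

$$\frac{pc}\gamma\|\eta b_1+y_1\|_D^2-q\|b_2+y_2\|_D^2\ \ge\ 1-\tau-(1-\eta)\,t\Big(\frac1c-\frac1\kappa\Big).\tag{2.6}$$

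Taking $\eta=0$, and using $pc\le\tau$ and $q\ge1/\kappa$, we get in particular

$$t\|y_1\|_{D/\kappa}^2-\|b_2+y_2\|_{D/\kappa}^2\ \ge\ 1-t/c.\tag{2.7}$$

*Case 1: $t\le1$.* The right hand side of (2.7) is at least $1-t$. Remove $b_2$ by lemma 2.4, and apply lemma 2.5 to $D/\kappa\preceq I$.

*Case 2: $1<t\le c$.* The right hand side of (2.7) is non-negative. Remove $b_2$ by lemma 2.4, and apply lemma 2.6 with $s=t$ and $a_1=a_2=0$.

*Case 3: $c<t<\kappa$.* Choose

$$\eta=\frac{1/c-1/t}{1/c-1/\kappa},\qquad s=\max\Big\{\frac{pc}{q\gamma},\ \frac1{1+\eta^2\nu^2}\Big\},\qquad \zeta=-\sqrt s\,\eta\nu.$$

This $\eta$ lies in $(0,1)$ and makes the right hand side of (2.6) zero. So (2.2) implies $s\|\eta b_1+y_1\|_D^2\ge\|b_2+y_2\|_D^2$.

Since $\eta c\le\gamma$ and $p\nu^2\le q$, we have $|\zeta|\le1$ whichever term defines $s$. By lemma 2.4 we may replace $b_2$ by $\zeta b_2$. It remains to check (2.5) for $a_1=\eta b_1$ and $a_2=\zeta b_2$, for which $a_1-a_2/\sqrt s=\eta(b_1+\nu b_2)$.

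We have $\eta(c-1)=\gamma-1$ and $\eta(\kappa-c)/\kappa=1-c/t\le1-\gamma/t$. The second bound in (2.3) therefore gives

$$\eta^2\nu^2+\eta^2\|b_1+\nu b_2\|^2\le Z:=(\gamma-1)(1-\gamma/t).$$

The function $\Psi(x)=(1+x)(1+1/x+Z)$ increases on $[1,\infty)$. Also $t/\gamma>1$, and $s\le t/\gamma$ because $pc/q\le t$.

If $s\ge1$, the left hand side of (2.5) is at most $\Psi(s)$. If $s<1$, we use $1/s\le1+\eta^2\nu^2$ to bound it by $2(2+Z)=\Psi(1)$. In both cases it is at most

$$\Psi(t/\gamma)=\frac{(t+\gamma)(t+2-\gamma)}t\le\frac{(1+t)^2}t.$$

Lemma 2.6 applies, and (2.1) is proved.

*Sharpness.* Take $\hat\Sigma=I+(\kappa-1)e_2e_2^T$, $n=e_1+\sqrt t\,e_2$ and $m=e_1-\sqrt t\,e_2$. Their Mahalanobis angle is $\theta$. Let $d\to\infty$ by appending columns to $R$. Then $R\hat\Sigma R^T/d\to I_k$ almost surely, so $d\,\alpha^R\to\|Re_1\|^2-t\|Re_2\|^2$. This limit has no atoms, so the flip probability tends to $F_k(t)$. □

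### 2.5. Relation to the spherical case in [1]

The formula $f_k$ in [1, 2] is exact for the product $(Rn)^TRm$. However, for $\hat\Sigma=I$ we have $\alpha^R=(Un)^TUm$, where $U=(RR^T)^{-1/2}R$ has orthonormal rows. The flip probability of this product does depend on $d$, and vanishes at $d=k$. In [3], $f_k$ is described as an approximation to it. The case $\kappa=1$ of theorem 2.1 shows that $f_k$ is an upper bound in every dimension.

For $\kappa>1$, the obvious approach combines $U^TU/\kappa\preceq K\preceq U^TU$ with the Johnson–Lindenstrauss lemma. This loses a factor $\kappa$ before projection and another after it, so it needs $\kappa^2\tau<1$, whereas the true threshold is $\kappa\tau=1$. At $\kappa=9$ the respective critical angles are about $12.7^\circ$ and $36.9^\circ$.

The two empirical observations in [1] about non-spherical covariances also have precise counterparts.

**Proposition 2.7.**

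*(i) Let $2\le k\le d-3$, and fix $n,m$ with Euclidean angle $\phi\in(0,\pi/2)$. Suppose $\hat\Sigma$ is random and independent of $R$, with a law invariant under orthogonal conjugation. Then $\Pr[\alpha^R\le0]$ is at least its value for $\hat\Sigma=I$.*

*(ii) Let $\mathcal S\subseteq\{1,\dots,d-1\}$ and $\epsilon>0$. There are $\hat\Sigma,n,m$ with Mahalanobis angle below $\epsilon$ whose flip probability exceeds $1-\epsilon$ for $k\in\mathcal S$ and is below $\epsilon$ for every other $k$.*

*Proof.* (i) Take $n,m$ of unit length. The matrix $U\hat\Sigma U^T$ is independent of $U$, and its law is invariant under orthogonal conjugation. So $\Pr[\alpha^R\le0\mid U]$ is a function $w(x,y,z)$ of $x=\|Un\|^2$, $y=\|Um\|^2$ and $z=(Un)^TUm$. Negating one vector shows that $w(x,y,z)+w(x,y,-z)\ge1$.

By the matrix beta law ([12], Section 3.3), the density $g$ of $(x,y,z)$ is proportional to

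$$(xy-z^2)^{(k-3)/2}\big((1-x)(1-y)-(\cos\phi-z)^2\big)^{(d-k-3)/2},$$

on the set where $0<x,y<1$ and both brackets are positive. For $z>0$ we have $g(x,y,z)\ge g(x,y,-z)$. Pairing $z$ with $-z$ gives $\mathrm E[w]\ge\Pr[z\le0]$.

(ii) Choose $u,v\in\mathbb R^d$ with $u_d=v_d=1$ and all other entries small, such that $\sum_{i\le k}u_iv_i$ is negative for $k\in\mathcal S$ and positive otherwise. Put $\hat\Sigma=\operatorname{diag}(\delta^2,\delta^4,\dots,\delta^{2d})$, $n=\hat\Sigma^{1/2}u$ and $m=\hat\Sigma^{1/2}v$. The Mahalanobis angle is the angle between $u$ and $v$.

Now $\alpha^R=u^TPv$, where $P$ is the orthogonal projector onto the row space of $R\hat\Sigma^{1/2}$. For almost every $R$, this is the row space of a matrix $(I_k,O(\delta))$. So $\alpha^R\to\sum_{i\le k}u_iv_i$ almost surely as $\delta\to0$. □

Part (ii) shows that no non-trivial bound in terms of $\theta>0$ and $k$ alone is possible.

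### 2.6. Can another projection or classifier flip less often?

A *scheme* consists of a random $k\times d$ matrix $R$, with any law not depending on $(\hat\Sigma,n,m)$, and a possibly randomised rule that guesses the sign of $\alpha$ from $(R,Rn,Rm,R\hat\Sigma R^T)$.

Fix $\kappa$ and $\theta\in(0,\pi/2)$. Consider all triples $(\hat\Sigma,n,m)$ with condition number at most $\kappa$ and Mahalanobis angle in $[0,\theta]\cup[\pi-\theta,\pi]$. Let $V_d$ be the infimum, over schemes, of the worst-case probability of a wrong guess on these triples.

**Theorem 2.8.** *For every $k$,*

$$\sup_{d\ge k}V_d=\lim_{d\to\infty}V_d=\min\{f_k(\theta_\kappa),\tfrac12\}.$$

*Proof.* Guessing the sign of $\alpha^R$ errs with probability at most $f_k(\theta_\kappa)$, by theorem 2.1 applied to $n$ or $-n$. A coin toss errs with probability $1/2$. This gives the upper bound.

For the lower bound we use the standard device of rotating a hard instance at random. Put $\kappa'=\min\{\kappa,1/\tau\}$ and $t=\kappa'\tau\le1$, so that the claimed value is $F_k(t)$. Split the coordinates into blocks of sizes $d_1=\lfloor d/2\rfloor$ and $d_2=d-d_1$, with first coordinate vectors $e$ and $e'$. Let

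$$\Sigma_*=\operatorname{diag}(I_{d_1},\kappa'I_{d_2}),\qquad n_*=e+\sqrt t\,e',\qquad m_*=e-\sqrt t\,e'.$$

Present the scheme with $(O\Sigma_*O^T,\ \sigma On_*,\ Om_*)$, where $O$ is Haar orthogonal and $\sigma$ is an independent fair sign. This triple is admissible, and the correct answer is $\sigma$.

Write $R=AU_0$, where $U_0$ has $k$ orthonormal rows. Then $U=U_0O$ is Haar distributed and independent of $R$. The scheme sees only $R$ and a function of $(R,\sigma Un_*,Um_*,U\Sigma_*U^T)$.

Realise $U$ as $(W_1+W_2)^{-1/2}(G_1,G_2)$, where the $G_i$ are independent standard Gaussian $k\times d_i$ matrices and $W_i=G_iG_i^T$. Let $g_i$ be the first column of $G_i$. We can only help the scheme by revealing

$$u=\sigma(g_1+\sqrt t\,g_2),\qquad v=g_1-\sqrt t\,g_2,\qquad W_1,\qquad W_2.$$

By lemma A.4, making $(W_1,W_2)$ independent of $(g_1,g_2)$ changes every error probability by $o(1)$, uniformly over rules. After this change only $(u,v)$ carries information about $\sigma$. It consists of $k$ i.i.d. Gaussian pairs with variances $1+t$ and covariance $\sigma(1-t)$. The likelihood ratio is non-decreasing in $u^Tv$, so the sign of $u^Tv$ is a Bayes rule. Its error is $\Pr[\|g_1\|^2\le t\|g_2\|^2]=F_k(t)$. □

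### 2.6.1. Remark

The lower bound also covers any classifier that sees the whole projected training set and tries to reproduce the label given by FLD in the data space. Take $\hat\mu_1=-\hat\mu_0=m/2$ and $x_q=n$. Give class $y$ the $2d$ training points $\hat\mu_y\pm\sqrt d\,\hat\Sigma^{1/2}o_i$, where $o_1,\dots,o_d$ is an independent Haar orthonormal basis. The pooled maximum likelihood covariance is $\hat\Sigma$. The projected training set can be simulated from $Rm$ and $R\hat\Sigma R^T$, so it carries no further information.

### 2.7. Corollary to theorem 2.1

We can now bound the classification error without conditioning on the absence of flips. Let $\psi(n,m)=f_k(\theta_\kappa)$ if $n^T\hat\Sigma^{-1}m>0$, where $\theta$ is the Mahalanobis angle between $n$ and $m$, and let $\psi(n,m)=1$ otherwise. Put $m_y=\hat\mu_{\neg y}-\hat\mu_y$.

**Corollary 2.9.** *Let the labelled query $(x_q,y_q)$ be independent of $R$.*

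*(i) For any distribution of the query,*

$$\Pr[\hat h^R(Rx_q)\ne y_q]\le\mathrm E\,\psi(\hat\mu_0+\hat\mu_1-2x_q,\ m_{y_q}).$$

*(ii) Suppose class $y$ has prior $\pi_y$ and mean $\mu_y$, and that $\mathrm E[e^{w^T(x_q-\mu_y)}\mid y_q=y]\le e^{w^T\Sigma_yw/2}$ for all $w$, with $\Sigma_y$ positive definite. Put $n_y=\hat\mu_0+\hat\mu_1-2\mu_y$. Then for every $\epsilon\in(0,1)$,*

$$\Pr[\hat h^R(Rx_q)\ne y_q]\le\sum_{y=0}^1\pi_y\left[\Big(1+\frac{\epsilon^2\|m_y\|^2}{4d}\cdot\frac{\lambda_{\min}(\hat\Sigma^{-1})}{\lambda_{\max}(\Sigma_y\hat\Sigma^{-1})}\Big)^{-k/2}+\psi(n_y-\epsilon m_y,\ m_y)\right].$$

*Proof.* An error requires $(\hat\mu_0+\hat\mu_1-2x_q)^TKm_{y_q}\le0$. Part (i) follows by conditioning on the query and applying theorem 2.1.

For (ii), fix $y$. By theorem 2.1 we have $n_y^TKm_y>\epsilon\,m_y^TKm_y$, except with probability at most $\psi(n_y-\epsilon m_y,m_y)$. Fix an $R$ for which this holds. An error requires $2(x_q-\mu_y)^TKm_y\ge n_y^TKm_y$. By Chernoff's bound and $K\hat\Sigma K=K$, this has probability at most

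$$\exp\Big(-\frac{(n_y^TKm_y)^2}{8\,m_y^TK\Sigma_yKm_y}\Big)\le\exp\Big(-\frac{\epsilon^2\,m_y^TKm_y}{8\lambda_{\max}(\Sigma_y\hat\Sigma^{-1})}\Big).$$

Next, $m_y^TKm_y\ge\lambda_{\min}(\hat\Sigma^{-1})\|m_y\|^2\beta$, where $\beta=\|Um_y\|^2/\|m_y\|^2$. If $X\sim\chi^2_d$ is independent of $\beta$, then $\beta X\sim\chi^2_k$. By Jensen's inequality, $\mathrm E e^{-x\beta}\le\mathrm Ee^{-x\beta X/d}=(1+2x/d)^{-k/2}$ for $x\ge0$. Averaging over $R$ gives the result. □

Corollary 2.6 of [1] concerns the estimated error with spherical $\hat\Sigma$. Part (ii) bounds the true error, for any positive definite $\hat\Sigma$. Since $n_y-\epsilon m_y=(1-\epsilon)m_y+2(\hat\mu_y-\mu_y)$, the angle in its flip term is acute and satisfies

$$\sin\theta\le\frac{2\|\hat\mu_y-\mu_y\|_{\hat\Sigma^{-1}}}{(1-\epsilon)\|m_y\|_{\hat\Sigma^{-1}}}$$

whenever this ratio is below one. For fixed $k$, $\kappa$ and $\epsilon$, the flip term is therefore at most a constant times the $k$-th power of the relative error in the estimated mean.

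## 3. Discussion and future work

For a particular non-spherical covariance, the flip probability can depend on $k$ very irregularly. Its worst case is nevertheless simple: the covariance widens the angle from $\theta$ to $\theta_\kappa$, and the spherical formula then applies. By theorem 2.8, this loss is shared by every non-adaptive linear compression.

Prior knowledge of the covariance can reduce it. If the rows of $R$ are drawn from $\mathcal N(0,\Gamma)$, a change of variables gives theorem 2.1 with the condition number of $\Gamma^{1/2}\hat\Sigma\Gamma^{1/2}$ in place of that of $\hat\Sigma$.

Our bound is a worst case over all data dimensions, so it can be loose for a given covariance, especially an ill-conditioned one. We have not found the worst case at fixed $d$, or a formula for an individual $\hat\Sigma$. Singular sample covariances and sub-Gaussian projection matrices also remain to be treated.

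## Appendix

The following facts are classical.

**Lemma A.1 (Constrained minimum).** *If $\Omega$ is positive definite and $A$ has full row rank, then*

$$\min\{w^T\Omega w:Aw=z\}=z^T(A\Omega^{-1}A^T)^{-1}z.$$

*Proof.* The vector $\Omega^{-1}A^T(A\Omega^{-1}A^T)^{-1}z$ is feasible and $\Omega$-orthogonal to $\ker A$, so it is the minimiser. □

**Lemma A.2 (Anderson [13]).** *Let $X$ have an even density with convex superlevel sets, and let $E$ be a convex set with $E=-E$. Then $\Pr[X+b\in E]\le\Pr[X+\zeta b\in E]$ for every vector $b$ and every $|\zeta|\le1$.*

**Lemma A.3 (Self-decomposability of the gamma law).** *If $0<\sigma\le\sigma'$ and $h$ is standard Gaussian, then $\sigma'h^2$ has the law of $\sigma h^2+W$ for some independent $W\ge0$.*

*Proof.* The ratio of the two Laplace transforms is

$$\Big(\frac{1+2\sigma x}{1+2\sigma'x}\Big)^{1/2}=\exp\Big(-\int_0^\infty(1-e^{-xw})\,\frac{e^{-w/(2\sigma')}-e^{-w/(2\sigma)}}{2w}\,dw\Big).$$

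This is the transform of a non-negative compound Poisson variable. □

**Lemma A.4 (One column of a Wishart factor).** *Let $G$ be a standard Gaussian $k\times j$ matrix with first column $g$, and let $W=GG^T$. For fixed $k$, the total variation distance between the law of $(g,W)$ and the product of its marginals tends to zero as $j\to\infty$.*

*Proof.* The matrix $W^{-1/2}G$ is Haar distributed and independent of $W$. Its first column has the law of the first $k$ coordinates of a uniform unit vector in $\mathbb R^j$. So, for $j>k$, the density of $g$ given $W$ is

$$\frac{\Gamma(j/2)}{\pi^{k/2}\,\Gamma((j-k)/2)\sqrt{\det W}}\,\big(1-g^TW^{-1}g\big)^{(j-k-2)/2}$$

on the set $g^TW^{-1}g<1$. Along any sequence with $W/j\to I$, this converges pointwise to the standard Gaussian density, and hence in $L^1$ by Scheffé's lemma. Since $W/j\to I$ in probability and the $L^1$ distance is bounded, its expectation tends to zero. □
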